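# The Exact Worth of Private and Public Examples under Near-perfect Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhu, Su and Wang (2024) showed that noisy gradient descent (NoisyGD) on collapsed features has a dimension-independent error, and that small feature shifts destroy this guarantee. They proposed dimension reduction with public data as a remedy. We determine the best error that any differentially private algorithm can achieve in this setting, including the leading constant.

Consider $K$ class means near an equiangular tight frame, with Gaussian feature shifts whose covariance $\Sigma$ has small operator norm and large trace. With $n$ private examples, the minimax error under $(\epsilon,\delta)$-differential privacy converges to the decoding error of a $K$-word simplex code in Gaussian noise, at amplitude
$$\frac{\kappa(\epsilon)\,n}{(K-1)\operatorname{tr}\Sigma},\qquad \kappa(\epsilon)=2\sinh(\epsilon)\,\varphi\!\left(\Phi^{-1}\!\Big(\frac{e^\epsilon}{1+e^\epsilon}\Big)\right).$$
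The lower bound covers all classifiers, linear or not. For $\Sigma=\beta^2I_p$, a public sample of size $m$ adds exactly $m/((K-1)p\beta^4)$ to the squared amplitude, even if it is unlabeled.

At these sample sizes, NoisyGD on the private data is asymptotically no better than guessing. The optimum is attained in polynomial time by a pair-cancellation filter followed by one gradient step, on a specially shaped loss, from a secret random initialization.

## 1 Introduction

Fine-tuning a publicly pre-trained model is the most successful way to train accurate classifiers with differential privacy (DP) (De et al., 2022). Wang, Zhu, Su and Wang (2024) explained this success through Neural Collapse (Papyan, Han and Donoho, 2020), the tendency of last-layer features to gather around the vertices of a simplex. If each of the $p$ coordinates of a feature is within $\beta$ of its ideal value, one step of NoisyGD has dimension-independent sample complexity as long as $\beta^2p\le1$.

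Beyond this threshold their bounds grow with $p$. This is the relevant side of the threshold: they measure $\beta\approx0.1$ for a Vision Transformer with $p=768$. Their analysis gives upper bounds for a single algorithm, so it leaves three questions open.

1. *Which property of the features determines the best error attainable under privacy, and what is that error?*
2. *Does NoisyGD attain it?*
3. *How much of the loss can dimension reduction or public data repair?*

### 1.1 Contributions of this paper

We answer all three questions for Gaussian shifts that are small in every direction but have large total variance. Table 1 collects the resulting sample complexities.

- **An exact law.** At fixed $\epsilon$, the limiting minimax error depends on the features only through $\operatorname{tr}\Sigma$, and on privacy only through $\kappa(\epsilon)$ (Theorem 1). This holds for every fixed number of classes and every shape of the spectrum.
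- **An exact value for public data.** Private and public examples contribute additively to the energy of a Gaussian channel (Theorem 2). Unlabeled public data removes the leading cost of privacy once it outnumbers the labeled sample that a non-private learner would need, and not before.
- **Limits of the standard tools.** NoisyGD needs more examples than the optimum by a factor of order at least $\sqrt{\log(1/\delta)}$, whatever the architecture or number of iterations. Pure DP also falls short at small target errors (Theorem 3).
- **An optimal algorithm.** A new mechanism attains the law and is private on every dataset (Theorem 4).

| Setting | Sample complexity for error $\gamma$ |
|---|---|
| NoisyGD, $\rho$-zCDP, $\beta^2p\ge1$ (Wang et al.) | $O\big(p\beta^2\log\frac1\gamma+p\beta^2\sqrt{\log(1/\gamma)/\rho}\big)$ |
| Any $\rho$-zCDP algorithm | $\Omega(\operatorname{tr}\Sigma/\sqrt\rho)$ |
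| Any pure $\epsilon$-DP algorithm, $K=2$ | $\ge(1-o(1))\,r_\gamma^2\operatorname{tr}\Sigma/(2\epsilon)$ |
| **Optimal $(\epsilon,\delta)$-DP** | $\sim(K-1)\,r_\gamma\operatorname{tr}\Sigma/\kappa(\epsilon)$ |
| **With unlabeled public data, $b<r_\gamma^2$** | $\sim(K-1)\sqrt{r_\gamma^2-b}\;p\beta^2/\kappa(\epsilon)$ |
| **With unlabeled public data, $b>r_\gamma^2$** | $\le p\beta^4\log^2p$ |
| No privacy | $\sim(K-1)\,r_\gamma^2\,p\beta^4$ |

*Table 1. Here $r_\gamma$ is the amplitude at which the simplex code has error $\gamma$. The last three rows take $\Sigma=\beta^2I_p$, and the public sample has size $m\sim b(K-1)p\beta^4$. In the first row $\beta$ bounds the coordinates of the shift.*

Earlier work describes rates. The normalized features have margin about $(\operatorname{tr}\Sigma)^{-1/2}$, so private large-margin learners (Nguyen, Ullman and Zakynthinou, 2020) use $\widetilde O(\operatorname{tr}\Sigma/\epsilon)$ examples at constant error. Brown et al. (2021) and Feldman, Kornowski and Lyu (2025) prove memorization lower bounds in related cluster models. The benefit of unlabeled public data is studied by Beimel, Nissim and Stemmer (2013), Alon, Bassily and Moran (2019), and Pinto et al. (2024). None of these identifies a limiting error.

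Our lower bound starts from the fingerprinting and score-attack method (Bun, Ullman and Vadhan, 2014; Dwork et al., 2015; Cai, Wang and Zhang, 2021). We make its privacy step sharp, and then use a transport argument to turn an arbitrary private classifier into a decoder for a code of bounded energy. Papyan et al. already related the simplex to optimal codes in the small-noise limit. Here the weak simplex theorem of Mulgund (2026) identifies the best code.

On the algorithmic side, Wei, Bienstock and Polychroniadou (2026) show that Gaussian noise is asymptotically optimal among additive-noise mechanisms in high dimension. Our mechanism lies outside that class.

## 2 Preliminaries and Problem Setup

**Symbols and notations.** We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Vectors have the Euclidean norm. Matrices have the Frobenius norm and inner product unless $\|\cdot\|_{\rm op}$ is written. The number of classes $K\ge2$ and the privacy level $\epsilon>0$ are fixed, and $d=K-1$.

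**Differentially private learning.** A dataset is a finite multiset of labeled features. As in Wang et al., neighboring datasets differ by adding or removing one example. Two laws $P,Q$ are $(\epsilon,\delta)$-*close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. An algorithm is $(\epsilon,\delta)$-DP if its output laws on any two neighbors are $(\epsilon,\delta)$-close. When public data is present, this must hold for every value of that data.

We use one property of $\rho$-zCDP (Bun and Steinke, 2016): the KL divergence between outputs on neighbors is at most $\rho$. We also use that, for $\epsilon_0<1$, the laws $\mathcal N(w,I)$ and $\mathcal N(0,I)$ are $(\epsilon_0,\delta_0)$-close whenever
$$\|w\|<\epsilon_0\big/\sqrt{2\log(1.25/\delta_0)}\tag{1}$$
(Dwork and Roth, 2014, Theorem A.1).

**Neural Collapse.** Let $c_1,\dots,c_K\in\mathbb R^d$ be the unit vertices of a centered regular simplex, so that
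$$\langle c_j,c_k\rangle=\frac Kd\Big(\mathbf 1_{j=k}-\frac1K\Big),\qquad\sum_kc_kc_k^\top=\frac KdI_d.$$
The simplex equiangular tight frames in $\mathbb R^p$ are the configurations $(Ac_k)_k$ with $A^\top A=I_d$. Fix a known positive definite matrix $\Sigma$, and put
$$T=\operatorname{tr}\Sigma,\qquad\beta^2=\|\Sigma\|_{\rm op}.$$
Under the distribution $\mathcal P_A$, the label $y$ is uniform on $[K]$ and
$$x=Ac_y+v,\qquad v\sim\mathcal N(0,\Sigma)\text{ independent of }y.$$
The unknown matrix $A\in\mathbb R^{p\times d}$ ranges over $\mathfrak D=\{A:\|A^\top A-I_d\|\le T^{-1/2}\}$. Our $\beta$ is a standard deviation. For $\Sigma=\beta^2I_p$, the $\ell_\infty$ shift parameter of Wang et al. is about $\beta\sqrt{2\log p}$.

**Misclassification error.** The size of a dataset is itself protected under our neighbor relation. We therefore let the number of private examples be Poisson with mean $n$. The learner also receives $m$ public examples. All examples are independent draws from $\mathcal P_A$. The learner may output any measurable classifier $Y:\mathbb R^p\to[K]$, described by an element of a standard Borel space. Define
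$$\mathcal R(n,m)=\inf_{(\epsilon,\delta)\text{-DP learners}}\ \sup_{A\in\mathfrak D}\ \mathbb E\,\mathrm{Err}_A(Y),\qquad\mathrm{Err}_A(Y)=\Pr_{(x,y)\sim\mathcal P_A}[Y(x)\ne y].$$
We write $\mathcal R^{\rm lab}$ or $\mathcal R^{\rm unl}$ according to whether the public labels are revealed.

**The near-perfect regime.** All limits are taken as $p\to\infty$, with
$$\beta\log p\to0,\qquad\frac{T}{\log^2p}\to\infty,\qquad\delta=o(p^{-1/2}),\qquad\log(1/\delta)=O(\log p).\tag{2}$$
For isotropic shifts this means $p^{-1/2}\log p\ll\beta\ll1/\log p$. Up to logarithms, it is the whole range between the threshold of Wang et al. and shifts of constant size. The Bayes error tends to zero throughout.

**The simplex code.** For $r>0$, define
$$e_K(r)=\Pr_{z\sim\mathcal N(0,I_d)}\Big[\arg\max_k\langle c_k,rc_1+z\rangle\ne1\Big]=1-\int\varphi(s)\,\Phi\big(s+r\sqrt{K/d}\big)^{d}\,ds.$$
This function decreases continuously and strictly from $e_K(0)=1-1/K$ to $0$, and $e_2(r)=\Phi(-r)$. For $0<\gamma<1-1/K$, let $r_\gamma=e_K^{-1}(\gamma)$.

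**Weak simplex theorem** (Mulgund, 2026, Proposition E.1). *Let $K$ points lie in a Euclidean ball of radius $r$. If one is chosen uniformly and observed in standard Gaussian noise, every decoder errs with probability at least $e_K(r)$.*

For $K=2$ this is the Neyman–Pearson lemma. We need the theorem only for the lower bounds.

**The privacy constant.** Define $t_\epsilon$ by $\Phi(t_\epsilon)=e^\epsilon/(1+e^\epsilon)$. Let $\ell_\epsilon(s)$ equal $e^\epsilon$ for $s>t_\epsilon$ and $e^{-\epsilon}$ otherwise. Then $\ell_\epsilon\varphi$ is a probability density, with mean
$$\kappa(\epsilon)=2\sinh(\epsilon)\,\varphi(t_\epsilon).$$
This is the largest mean of any law that is $(\epsilon,0)$-close to $\mathcal N(0,1)$. For example, $\kappa(1)\approx0.776$, and $\kappa(\epsilon)\sim\epsilon\sqrt{2/\pi}$ as $\epsilon\to0$.

## 3 Exact misclassification errors in private fine-tuning

Section 3.1 treats private data alone, Section 3.2 adds public data, and Section 3.3 compares the optimum with standard methods. We assume (2) throughout. The lower bounds are proved in Appendix A, and the upper bounds follow from Section 4.

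### 3.1 Private data alone

**Theorem 1 (minimax error).** *If $n/(dT)\to a\in[0,\infty)$, then*
$$\mathcal R(n,0)\longrightarrow e_K\big(\kappa(\epsilon)\,a\big).$$

**Remark.** The decisive property of the features is their total within-class variance $\operatorname{tr}\Sigma$. At a fixed trace, the dimension and the shape of the spectrum have no first-order effect. Neither does $\delta$.

**Remark (robustness).** Adding independent $\mathcal N(0,\widetilde\beta^2I_p)$ perturbations to the training and testing features raises $T$ by $p\widetilde\beta^2$. Within (2), the sample complexity of the best private algorithm rises in the same proportion. Private PCA, feature normalization and nonlinear classifiers cannot remove this dependence on $p$. This does not conflict with the PCA experiment of Wang et al., which computes the principal components of the private features without privacy.

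### 3.2 Private and public data

**Theorem 2 (the worth of public data).** *Let $\Sigma=\beta^2I_p$ with $p\beta^4\to\infty$. Suppose that*
$$\frac{n}{d\,p\beta^2}\to a\in[0,\infty),\qquad\frac{m}{d\,p\beta^4}\to b\in[0,\infty).$$
*Then*
$$\mathcal R^{\rm lab}(n,m)\longrightarrow e_K\Big(\sqrt{\kappa(\epsilon)^2a^2+b}\Big).$$
*The risk $\mathcal R^{\rm unl}(n,m)$ has the same limit provided $n\ge p\beta^4\log^2p$, which is automatic when $a>0$.*

**Corollary.** *In the setting of Theorem 2, let $n_\gamma=\inf\{n:\mathcal R^{\rm unl}(n,m)\le\gamma\}$. If $b<r_\gamma^2$, then*
$$n_\gamma\sim\frac{(K-1)\sqrt{r_\gamma^2-b}}{\kappa(\epsilon)}\;p\beta^2.$$
*If $b>r_\gamma^2$, then eventually $n_\gamma\le p\beta^4\log^2p=o(p\beta^2)$.*

The corollary follows by applying Theorem 2 along subsequences, using $\mathcal R^{\rm lab}\le\mathcal R^{\rm unl}$ and the strict monotonicity of $e_K$.

**Remark.** Setting $n=0$ shows that a non-private learner needs about $d\,r_\gamma^2\,p\beta^4$ labeled examples. This is exactly the public sample size at which the transition occurs. An unlabeled public sample of half that size reduces the private sample complexity by a factor of only $\sqrt2$, however it is used. A public sample slightly above that size brings it down to at most the non-private rate, up to logarithms.

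### 3.3 Suboptimality of NoisyGD and of pure privacy

**Theorem 3.** *Let $m=0$.*

1. *If $n\sqrt\rho/T\to0$, every $\rho$-zCDP learner has worst-case expected error at least $1-1/K-o(1)$.*
2. *If $K=2$ and $n/T\to a<\infty$, every $(\epsilon,0)$-DP learner has worst-case expected error at least $\Phi(-\sqrt{2\epsilon a})-o(1)$.*

**Remark.** A composition of Gaussian mechanisms calibrated to $(\epsilon,\delta)$ has $\rho=O(1/\log(1/\delta))$ at fixed $\epsilon$, even under exact accounting (Dong, Roth and Su, 2022). Part 1 therefore applies to NoisyGD whenever $n=O(T)$, for any network on top of the features and any number of iterations. Its error tends to chance, while the optimal error is arbitrarily small for large $a$.

Part 2 shows that the law of Theorem 1 fails at $\delta=0$ once $a>2\epsilon/\kappa(\epsilon)^2$. A positive $\delta$ is thus necessary, although its value does not enter the limit.

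## 4 An optimal fine-tuning procedure

The proofs for this section are in Appendix B.

### 4.1 One gradient step from a random initialization

At zero initialization, the normalized negative gradient of example $i$ is the unit matrix $u_i=x_ic_{y_i}^\top/\|x_i\|$. One step of NoisyGD translates a Gaussian matrix by a constant amount along each $u_i$. A translation has an unbounded likelihood ratio, so the amount must shrink with $\delta$.

We instead let the displacement along $u_i$ depend on the current coordinate in that direction, so that this coordinate acquires approximately the density $\ell_\epsilon\varphi$. Two-level densities of this kind are optimal for locally private mean estimation (Bhowmick et al., 2018; Asi, Feldman and Talwar, 2022). There each person has a separate random vector. Here all the examples must reshape a single one.

**Lemma 1.** *For all $\epsilon',\zeta>0$ there are $\eta>0$ and a bounded continuous function $h$ with the following property. If $s,\xi$ are independent standard normals, then $s+h(s+\eta\xi)$ is $(\epsilon',0)$-close to $\mathcal N(0,1)$, and*
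$$\bar h:=\mathbb E\,h(s+\eta\xi)\ge\kappa(\epsilon')-\zeta.$$

Fix a small $\zeta>0$ and take $h,\eta$ from Lemma 1 with $\epsilon'=\epsilon-2\zeta$. Put
$$\tau=\frac{2+6\beta\sqrt{T\log p}}{T}.$$
By (2), $T\tau^2\log p=O(T^{-1}\log p+\beta^2\log^2p)\to0$. We can therefore choose integers $N$ such that
$$N/T\to\infty,\qquad N\tau^2\log p\to0.\tag{3}$$

**Procedure 1.**

1. Compute the $u_i$, using a fixed unit matrix if $x_i=0$. Give each example an independent uniform tag in $[N]$. Two examples *conflict* if their tags agree or $|\langle u_i,u_j\rangle|>\tau$.
2. Start with an empty list $I$ and read the examples in random order. If the current example conflicts with no member of $I$, append it. Otherwise discard it, and also delete the earliest member of $I$ with which it conflicts.
3. Draw a standard Gaussian matrix $G\in\mathbb R^{p\times d}$ and independent standard normals $\xi_i$. Release only
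$$W=G+\sum_{i\in I}h\big(\langle G,u_i\rangle+\eta\xi_i\big)\,u_i.$$

The classifier is $x\mapsto\arg\max_k\langle W^\top x,c_k\rangle$. The procedure takes $O(n^2p)$ arithmetic operations in expectation and one evaluation of $h$ per retained example. It uses $\Sigma$ only through $T$ and $\beta$.

Step 3 is one gradient step from $G$ on a margin loss with derivative $-h$, with slightly jittered margins. It is private when the $u_i$ are nearly orthogonal, and Step 2 enforces this on every input.

Filtering to a well-behaved subset is an established technique, as in FriendlyCore (Tsfadia et al., 2022). For an exact constant, the filter must map neighbors to neighbors with no loss. Cancelling in pairs has this property. The idea comes from the Boyer–Moore majority algorithm, and its stability is the alternating-path property of greedy matching (see Birnbaum and Mathieu, 2008).

### 4.2 Using unlabeled public data

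We spend a small part of the privacy budget on labeling the public features, in the spirit of Papernot et al. (2017). Let $\widetilde X\in\mathbb R^{m\times p}$ have the public features $\widetilde x_j$ as its rows.

**Procedure 2.**

1. Clip each vector $\widetilde Xx_i$ to norm $B=\sqrt m\,T\tau$. Release $\sum_i\operatorname{clip}(\widetilde Xx_i)\,c_{y_i}^\top$ with independent Gaussian noise of standard deviation $2B\sqrt{\log(2.5/\delta)}/\zeta$ in each entry.
2. Let $\widehat y_j$ be the class $k$ maximizing the inner product of $c_k$ with row $j$ of this release. Put $W_0=\beta^{-1}\sqrt{d/m}\,\sum_j\widetilde x_jc_{\widehat y_j}^\top$.
3. Obtain $W$ from Procedure 1, and classify with $a\bar h\,W+\sqrt b\,W_0$ in place of $W$.

If the public labels are known, we use them directly. If $b=0$, we run only Procedure 1.

**Theorem 4.** *Fix a sufficiently small $\zeta>0$. For all large $p$, both procedures are $(\epsilon,\delta)$-DP on all datasets. Under the hypotheses of Theorem 1 (with $b=0$) or Theorem 2, their expected error converges, uniformly over $A\in\mathfrak D$, to*
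$$e_K\Big(\sqrt{a^2\bar h^2+b}\Big),\qquad\text{where }\bar h\ge\kappa(\epsilon-2\zeta)-\zeta.$$

Letting $\zeta\downarrow0$ gives the upper bounds in Theorems 1 and 2.

## 5 Discussion and future work

Wang et al. observed that the shape of the loss hardly matters for one step from zero, and they raised random initialization as a harder case. Our results show why that case is different. With a random initialization, the loss can shape the output distribution to use the whole privacy constraint, and the right loss is asymptotically optimal among all private algorithms.

The results are asymptotic, with $K$ and $\epsilon$ fixed, Gaussian shifts and a Poisson sample size. We have not tested the procedures at practical sizes. The constant $\kappa(\epsilon)$ is specific to add-or-remove neighbors.

Three questions remain open. The first is the exact $(\epsilon,\delta)$ law for constant $\beta$, where the gradients are no longer orthogonal enough for our privacy proof. The second is the value of public data for anisotropic $\Sigma$. The third is the exact order of $n_\gamma$ above the public-data threshold.

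# Appendix

## A Proofs of the lower bounds in Section 3

We put a Gaussian prior on the class means and show that the private output moves their posterior by a bounded distance. We then show that a classifier can exploit only this displacement, and not the remaining posterior fluctuation. The displaced means form a code of bounded energy.

### A.1 The prior

Let $A=\Sigma^{1/2}\Theta$, where $\Theta\in\mathbb R^{p\times d}$ has independent $\mathcal N(0,1/T)$ entries. Then $\mathbb EA^\top A=I_d$, and each entry of $A^\top A$ has variance at most $2\operatorname{tr}(\Sigma^2)/T^2\le2\beta^2/T$. Hence $A\in\mathfrak D$ with probability $1-o(1)$, and it suffices to bound the error averaged over this prior.

Multiply all features by $\Sigma^{-1/2}$. An example now has the form $x=\Theta c_y+z$ with $z\sim\mathcal N(0,I_p)$.

For Theorem 2, give the learner exactly $m_1=\lceil m/K+(p\beta^4)^{2/3}\rceil$ labeled public examples from each class. From these it can simulate its original public sample, except with probability $o(1)$. For Theorems 1 and 3, take $m_1=0$ and $b=0$.

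Put $m'=m_1K/d$. By Gaussian conjugacy,
$$\Theta=\widehat\Theta+\sigma\Gamma,\qquad\sigma^2=\frac1{T+m'}\le\frac1T,$$
where $\widehat\Theta$ is a function of the public data and $\Gamma$ is a standard Gaussian matrix independent of that data. The entries of $\widehat\Theta$ are independent centered normals of variance $1/T-\sigma^2\le m'/T^2$. Since $pm'/T^2\to b$,
$$\|\widehat\Theta c_k\|^2\le b+o_P(1).\tag{4}$$

In Sections A.2 and A.3 we condition on the public data. All estimates there are uniform in its value.

### A.2 A sharp bound on the score

Let $\mathcal D$ be the private dataset and $Y$ the output. The likelihood ratio of $\mathcal D$ relative to $\Theta=0$ is
$$L_\Theta(\mathcal D)=\exp\Big(\sum_i\big(\langle x_i,\Theta c_{y_i}\rangle-\tfrac12\|\Theta c_{y_i}\|^2\big)\Big).$$
That of $Y$ is $f_Y(\Theta)=\mathbb E_0[L_\Theta(\mathcal D)\mid Y]$. On bounded sets of $\Theta$, every derivative of $L_\Theta$ has an integrable supremum. So for almost every $Y$, the function $f_Y$ is smooth and positive, and
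$$\nabla\log f_Y(\Theta)=\sum_kS_k(\Theta,Y)\,c_k^\top,\qquad S_k(\Theta,Y)=\mathbb E_\Theta\Big[\sum_{i:y_i=k}z_i\ \Big|\ Y\Big].\tag{5}$$

**Lemma 2.** *For an $(\epsilon,\delta)$-DP learner, uniformly in $\Theta$,*
$$\mathbb E_\Theta\big(\|S_k\|-\kappa(\epsilon)n/K\big)_+=o(n)+O(\sqrt n).$$
*For a $\rho$-zCDP learner, $\mathbb E_\Theta\|S_k\|\le\sqrt{2\rho}\,n/K$.*

*Proof.* Fix $\Theta$, and write $\kappa=\kappa(\epsilon)$ and $t=t_\epsilon$. Let $u(Y)$ be a unit vector in the direction of $S_k(\Theta,Y)$. Let $z$ be a fresh standard Gaussian vector, and let $Y^+$ be the output on $\mathcal D\cup\{(\Theta c_k+z,k)\}$. Put
$$X^+=\langle u(Y^+),z\rangle,\qquad X=\langle u(Y),z\rangle.$$
The pairs $(Y^+,X^+)$ and $(Y,X)$ are $(\epsilon,\delta)$-close. The variable $X$ is standard normal and independent of $Y$.

For any set $E$ of outputs, the Mecke formula for Poisson processes gives
$$\mathbb E\big[\mathbf 1_E(Y)\|S_k\|\big]=\mathbb E\sum_{i:y_i=k}\mathbf 1_E(Y)\langle u(Y),z_i\rangle=\frac nK\,\mathbb E\big[\mathbf 1_E(Y^+)X^+\big].\tag{6}$$

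Let $\pi=\Pr[Y\in E]$ and $\pi^+=\Pr[Y^+\in E]$. The enlarged dataset has density $n_k/(n/K)$ with respect to the law of $\mathcal D$, where $n_k$ counts the examples of class $k$. Since $n_k$ is Poisson, $|\pi^+-\pi|\le\sqrt{K/n}$.

Next write
$$\mathbb E[\mathbf 1_E(Y^+)X^+]=t\pi^++\int_t^\infty\Pr[Y^+\in E,X^+>s]\,ds-\int_{-\infty}^t\Pr[Y^+\in E,X^+<s]\,ds.$$
By privacy, the first integrand is at most $e^\epsilon\pi\Phi(-s)+\delta$, and the second is at least $e^{-\epsilon}\pi\Phi(s)-\delta$. Apply these bounds for $|s|\le2\sqrt p$. The terms in $\delta$ contribute $O(\delta\sqrt p)=o(1)$. The range $|s|>2\sqrt p$ contributes $o(1)$, because $|X^+|\le\|z\|$. Therefore
$$\mathbb E[\mathbf 1_E(Y^+)X^+]\le t\pi^++\pi\big(e^\epsilon\,\mathbb E(X-t)_+-e^{-\epsilon}\,\mathbb E(t-X)_+\big)+o(1).$$
The expression in parentheses equals $\mathbb E[\ell_\epsilon(X)(X-t)]=\kappa-t$. The right side is thus at most $\kappa\pi+t\sqrt{K/n}+o(1)$. Taking $E=\{\|S_k\|>\kappa n/K\}$ in (6) proves the first claim.

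Under zCDP, the law of $X^+$ has KL divergence at most $\rho$ from $\mathcal N(0,1)$. The variational formula for KL divergence gives $\lambda\,\mathbb EX^+\le\rho+\lambda^2/2$ for all $\lambda>0$, so $\mathbb EX^+\le\sqrt{2\rho}$. Now use (6) with $E$ the whole output space. ∎

### A.3 From the score to a coupling

Call $(\Gamma,\Gamma',Y)$ an *admissible coupling* if $(\Gamma,Y)$ has its original law and $\Gamma'$ is a standard Gaussian matrix independent of $Y$. Its *displacements* are
$$\Delta_k=\sigma(\Gamma-\Gamma')c_k.$$
The next lemma uses the diffusion method behind transport–information inequalities (Otto and Villani, 2000), keeping track of each class separately.

**Lemma 3.** *There are an admissible coupling and random vectors $w_1,\dots,w_K$, with average $\bar w$, such that*
$$\Delta_k=w_k-\bar w+o_P(1).$$
*For an $(\epsilon,\delta)$-DP learner with $n/(dT)\to a$, they satisfy $\|w_k\|\le\kappa(\epsilon)a+o_P(1)$. For a $\rho$-zCDP learner, they satisfy $\mathbb E\|w_k\|\le n\sqrt{2\rho}/(dT)$.*

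*Proof.* Given $Y$, the posterior of $\Gamma$ has density proportional to $e^{-\|\Gamma\|^2/2}f_Y(\widehat\Theta+\sigma\Gamma)$. Draw $\Gamma_0$ from this posterior and run the Langevin diffusion
$$d\Gamma_s=\big(-\Gamma_s+\sigma\nabla\log f_Y(\widehat\Theta+\sigma\Gamma_s)\big)\,ds+\sqrt2\,dB_s,$$
where $B$ is an independent Brownian motion. The drift is smooth and the reversible measure is finite, so the diffusion does not explode (Grigor'yan, 2009, Chapter 11) and is stationary. Hence $(\Gamma_s,Y)$ has the law of $(\Gamma,Y)$ for every $s$.

Run the diffusion until time $p$. With $\Gamma_0'$ an independent standard Gaussian matrix, set
$$\Gamma=\Gamma_p,\qquad\Gamma'=e^{-p}\Gamma_0'+\sqrt2\int_0^pe^{s-p}\,dB_s.$$
This coupling is admissible. By variation of constants and (5),
$$\Gamma-\Gamma'=e^{-p}(\Gamma_0-\Gamma_0')+\sigma\sum_j\int_0^pe^{s-p}S_j(\widehat\Theta+\sigma\Gamma_s,Y)\,c_j^\top\,ds.$$
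The first term has norm $O_P(e^{-p}\sqrt p)$. Define
$$w_k=\sigma^2\,\frac Kd\int_0^pe^{s-p}S_k(\widehat\Theta+\sigma\Gamma_s,Y)\,ds.$$
The formula for $\langle c_j,c_k\rangle$ gives $\Delta_k=w_k-\bar w+o_P(1)$.

The weights $e^{s-p}$ integrate to at most one, and $\sigma^2\le1/T$. By stationarity and Lemma 2,
$$\mathbb E\Big(\|w_k\|-\frac{\kappa(\epsilon)n}{dT}\Big)_+\le\frac{o(n)+O(\sqrt n)}{T}\to0.$$
The zCDP bound follows in the same way. ∎

### A.4 From the coupling to a code

The displacements may depend on $\Gamma'$. We therefore need an estimate that is uniform over all bounded displacements and free of the dimension.

**Lemma 4.** *Let $f:\mathbb R^p\to[0,1]$ be measurable, and let $z,g$ be independent standard Gaussian vectors. Put $F(\theta)=\mathbb Ef(\theta+z)$ and $\bar F(\theta)=\mathbb EF(\theta+\sigma g)$. For every $\theta$ and $R$,*
$$\mathbb E\sup_{\|w\|\le R}\big|F(\theta+\sigma g+w)-\bar F(\theta+w)\big|\le C_R\,\sigma,$$
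*where $C_R$ depends only on $R$.*

*Proof.* We have $F(\theta+w)=\mathbb E[f(\theta+z)e^{\langle w,z\rangle-\|w\|^2/2}]$. Expanding the exponential in Hermite polynomials, and using Parseval's identity, gives
$$F(\theta+w)=\sum_{j\ge0}\frac{\langle\nabla^jF(\theta),w^{\otimes j}\rangle}{j!},\qquad\sum_{j\ge0}\frac{\|\nabla^jF(\theta)\|^2}{j!}=\mathbb Ef(\theta+z)^2\le1.$$
Here tensors carry the Hilbert–Schmidt norm. The Gaussian Poincaré inequality, applied to each entry, yields
$$\mathbb E\big\|\nabla^jF(\theta+\sigma g)-\mathbb E\nabla^jF(\theta+\sigma g)\big\|^2\le\sigma^2\,\mathbb E\|\nabla^{j+1}F(\theta+\sigma g)\|^2\le\sigma^2(j+1)!.$$
Summing the series proves the claim with $C_R=\sum_jR^j\sqrt{(j+1)!}/j!<\infty$. ∎

**Lemma 5.** *Suppose an admissible coupling has $\|\Delta_k\|=O_P(1)$ for all $k$. Let $r$ be the radius of the smallest ball containing the $K$ points $\widehat\Theta c_k+\Delta_k$. Then*
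$$\mathrm{Err}(Y)\ge e_K(r)-o_P(1).$$

*Proof.* Let $F_k$ and $\bar F_k$ be the functions of Lemma 4 for $f=\mathbf 1\{Y(\cdot)=k\}$. Then
$$1-\mathrm{Err}(Y)=\frac1K\sum_kF_k\big(\widehat\Theta c_k+\sigma\Gamma'c_k+\Delta_k\big).$$
Given $Y$ and the public data, each $\Gamma'c_k$ is standard Gaussian. Since $\sigma\to0$ and $\|\Delta_k\|=O_P(1)$, Lemma 4 shows that the right side equals
$$\frac1K\sum_k\bar F_k\big(\widehat\Theta c_k+\Delta_k\big)+o_P(1).$$
For each realization, this average is the success probability of the decoder $Y$ on the codewords $\widehat\Theta c_k+\Delta_k$, in fresh Gaussian noise of variance $1+\sigma^2$. The weak simplex theorem bounds it by $1-e_K(r/\sqrt{1+\sigma^2})\le1-e_K(r)$. ∎

### A.5 Lower bounds in Theorems 1 and 2

Use the coupling of Lemma 3. Let $\Pi_0$ be the orthogonal projection onto the column space of $\widehat\Theta$, and let $\Pi=I-\Pi_0$. The rank of $\Pi_0$ is at most $d$. Given the public data, both $\Gamma$ and $\Gamma'$ are standard Gaussian, so $\mathbb E\|\Pi_0\Delta_k\|^2\le4d\sigma^2\to0$. Consequently,
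$$\widehat\Theta c_k+\Delta_k=\big(\widehat\Theta c_k+\Pi w_k\big)-\Pi\bar w+o_P(1).$$
The two terms in parentheses are orthogonal. By (4) and Lemma 3, all $K$ points lie within distance
$$\sqrt{b+\kappa(\epsilon)^2a^2}+o_P(1)$$
of $-\Pi\bar w$. Lemma 5 and bounded convergence give
$$\liminf\ \mathbb E\,\mathrm{Err}(Y)\ge e_K\Big(\sqrt{\kappa(\epsilon)^2a^2+b}\Big).$$
Hiding the public labels can only increase the minimax error. ∎

### A.6 Proof of Theorem 3

Here $\widehat\Theta=0$ and $\sigma^2=1/T$. In part 1, Lemma 3 gives $\Delta_k=o_P(1)$. Lemma 5 then gives expected error at least $e_K(0)-o(1)$.

In part 2, group privacy bounds the KL divergence of the output on $\mathcal D$ from the output on the empty dataset by $\epsilon|\mathcal D|$. Hence the mutual information satisfies $I(\Gamma;Y)\le I(\mathcal D;Y)\le\epsilon n$.

Talagrand's (1996) inequality states that $W_2^2(\nu,\mathcal N(0,I))\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,I))$. Applied to each posterior of $\Gamma$, it yields an admissible coupling with $\mathbb E\|\Delta_1\|^2\le2\epsilon n/T$. Since $\Delta_2=-\Delta_1$, Lemma 5 and the convexity of $r\mapsto\Phi(-r)$ on $[0,\infty)$ give
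$$\mathbb E\,\mathrm{Err}(Y)\ge\mathbb E\,\Phi(-\|\Delta_1\|)-o(1)\ge\Phi\big(-\sqrt{2\epsilon a}\big)-o(1).\qquad∎$$

## B Proofs of Section 4

### B.1 Proof of Lemma 1

Take $0<\epsilon''<\epsilon'$ and $\alpha\in(0,1)$, and put $t=t_{\epsilon''}$. Choose $R_-<t<R_+$ with
$$\Phi(R_-)=\alpha\Phi(t),\qquad\Phi(-R_+)=\alpha\Phi(-t).$$
Let $\ell$ equal $\ell_{\epsilon''}$ on $(R_-,R_+)$ and $1$ elsewhere. Then $\ell\varphi$ has total mass $(1-\alpha)+\alpha=1$, and its distribution function $F$ agrees with $\Phi$ outside $(R_-,R_+)$.

Define $\psi=F^{-1}\circ\Phi$ and $h(s)=\psi(s)-s$. The function $h$ is continuous and compactly supported. Write $H=\sup|h|$. Since $\psi(s)$ has density $\ell\varphi$, we have $\mathbb Eh(s)=\int s\,\ell(s)\varphi(s)\,ds$, which tends to $\kappa(\epsilon'')$ as $\alpha\to0$. Fix $\epsilon''$ and $\alpha$ so that $\mathbb Eh(s)\ge\kappa(\epsilon')-\zeta/2$.

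Condition on $\eta\xi=q$. The variable $s+h(s+q)=\psi(s+q)-q$ has distribution function $x\mapsto\Phi(\psi^{-1}(x+q)-q)$. With $r=\psi^{-1}(x+q)$, its density is
$$\varphi(r-q)\,\frac{\ell(x+q)\varphi(x+q)}{\varphi(r)}=\varphi(x)\,\ell(x+q)\,e^{q(r-x-q)}=\varphi(x)\,\ell(x+q)\,e^{-qh(r)}.$$
After averaging over $q$, the ratio of this density to $\varphi(x)$ lies between $e^{-\epsilon''}\mathbb Ee^{-H\eta|\xi|}$ and $e^{\epsilon''}\mathbb Ee^{H\eta|\xi|}$. For small $\eta$, both bounds lie in $[e^{-\epsilon'},e^{\epsilon'}]$. Also $\bar h\ge\mathbb Eh(s)-\zeta/2$ for small $\eta$, by bounded convergence. ∎

### B.2 Proof of Theorem 4: privacy

**Lemma 6.** *Run Step 2 of Procedure 1 on two neighboring datasets, with the same tags and relative order for their common examples. The two final lists differ by exactly one example. Each is free of conflicts and has at most $N$ members.*

*Proof.* A list never contains a conflicting pair. In particular its tags are distinct, so it has at most $N$ members.

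The two runs agree until the extra example is read. That example is either appended or deletes one member, so the lists then differ by exactly one example.

Suppose that at some later time the lists are $I$ and $I\cup\{w\}$, in either order, and that the next example is $x$. There are three cases.

- If $x$ conflicts with no member of $I\cup\{w\}$, both runs append it.
- If its earliest conflict in $I\cup\{w\}$ lies in $I$, both runs delete that same member.
- If its earliest conflict is $w$, the larger list becomes $I$, while the smaller list either gains $x$ or loses one member.

In every case the lists again differ by exactly one example. ∎

**Lemma 7.** *For large $p$, the outputs of Step 3 on conflict-free lists $I$ and $I\cup\{0\}$ are $(\epsilon-\zeta,\delta/2)$-close.*

*Proof.* Write $W_I(G,\xi_I)$ for the output on $I$. Put
$$s=\langle G,u_0\rangle,\qquad\lambda=h(s+\eta\xi_0),\qquad w=\big(\langle u_0,u_i\rangle/\eta\big)_{i\in I}.$$
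Replacing $(G,\xi_I)$ by $(G+\lambda u_0,\ \xi_I-\lambda w)$ leaves every argument $\langle G,u_i\rangle+\eta\xi_i$ with $i\in I$ unchanged. Hence
$$W_{I\cup\{0\}}(G,\xi_I,\xi_0)=W_I(G+\lambda u_0,\ \xi_I-\lambda w).$$
The component of $G$ orthogonal to $u_0$ is unchanged, and it is independent of $(s,\xi_0,\xi_I)$. By post-processing, it suffices to compare $(s+\lambda,\ \xi_I-\lambda w)$ with $(s,\xi_I)$. We pass through the intermediate pair $(s+\lambda,\xi_I)$.

Since the larger list is free of conflicts, (2) and (3) give
$$\|\lambda w\|\le H\tau\sqrt N/\eta=o\big(1/\sqrt{\log(1/\delta)}\big).$$
Condition on $(s,\xi_0)$ and apply (1). This shows that $(s+\lambda,\ \xi_I-\lambda w)$ and $(s+\lambda,\xi_I)$ are $(\zeta,e^{-\epsilon}\delta/2)$-close for large $p$.

By Lemma 1 and the independence of $\xi_I$, the pairs $(s+\lambda,\xi_I)$ and $(s,\xi_I)$ are $(\epsilon-2\zeta,0)$-close. Chaining the two comparisons proves the claim. ∎

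Couple the tags and the random order as in Lemma 6, apply Lemma 7, and average. This shows that Procedure 1 is $(\epsilon-\zeta,\delta/2)$-DP. The labeling release has sensitivity $B$, so it is $(\zeta,\delta/2)$-DP by (1). By basic composition, Procedure 2 is $(\epsilon,\delta)$-DP.

### B.3 Proof of Theorem 4: accuracy

Fix an arbitrary sequence of matrices $A\in\mathfrak D$. Given a weight matrix $V$, a test point of class $k$ satisfies
$$V^\top x/\sqrt T\sim\mathcal N\big(V^\top Ac_k/\sqrt T,\ V^\top\Sigma V/T\big).$$
So, for constants $\mu\ge0$ and $\nu>0$ and with convergence in probability on the left,
$$A^\top V/\sqrt T\to\mu I_d\ \text{ and }\ V^\top\Sigma V/T\to\nu^2I_d\quad\Longrightarrow\quad\mathbb E\,\mathrm{Err}\to e_K(\mu/\nu).\tag{7}$$

**Typical data.** With probability $1-o(1)$ there are at most $p$ examples in all. With probability $1-o(1)$ we also have, uniformly over distinct private or public examples,
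$$\|x_i\|=\sqrt T+O(1),\qquad A^\top x_i=c_{y_i}+o(1),\qquad|\langle x_i,x_j\rangle|\le\big(\tfrac12+o(1)\big)T\tau.\tag{8}$$
The first two estimates follow from Gaussian concentration, since $\|v_i\|$ and $A^\top v_i$ are $O(\beta)$-Lipschitz functions of a standard Gaussian vector and $\beta\sqrt{\log p}\to0$.

For the third, write $\langle x_i,x_j\rangle=\langle c_{y_i},A^\top x_j\rangle+\langle v_i,x_j\rangle$. The first term is at most $1+o(1)$ in absolute value. Given $x_j$, the second is a centered normal of variance at most $\beta^2\|x_j\|^2$. By a union bound, it is at most $3\beta\|x_j\|\sqrt{\log p}$ in absolute value for all pairs.

Under (8), no clipping occurs and all conflicts come from equal tags. Since $N/T\to\infty$ and $n=O(T)$, the filter removes only $o_P(T)$ examples.

**The private weights.** Put $h_i=h(\langle G,u_i\rangle+\eta\xi_i)$, and condition on the data and the list $I$. Each $h_i$ has mean $\bar h$. Distinct $h_i,h_j$ are functions of jointly normal variables whose correlation is at most $\tau$ in absolute value. The Hermite expansion therefore gives $|\operatorname{Cov}(h_i,h_j)|\le\tau H^2\to0$. By Chebyshev's inequality and the law of large numbers for the labels,
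$$\frac1T\sum_{i\in I}h_i\,c_{y_i}c_{y_i}^\top\to a\bar h\,I_d.$$
Since $A^\top G=O_P(1)$, the first two estimates in (8) yield
$$A^\top W/\sqrt T\to a\bar h\,I_d.\tag{9}$$

Let $X$ be the matrix of private features. The Chevet–Gordon bound for Gaussian matrices gives $\|X\|_{\rm op}=O_P(\sqrt n+\sqrt T)=O_P(\sqrt T)$. Hence
$$\|W-G\|\le\|X\|_{\rm op}\,\frac{H\sqrt{|I|}}{\min_i\|x_i\|}=O_P(\sqrt T).$$
Because $\beta\to0$, it follows that
$$\|\Sigma^{1/2}(W-G)\|=o_P(\sqrt T).\tag{10}$$
Finally, $G^\top\Sigma G/T\to I_d$, since it has mean $I_d$ and its entries have variance at most $2\beta^2/T$. Thus $W^\top\Sigma W/T\to I_d$. Together with (9) and (7), this proves the theorem when $b=0$.

**The public labels.** Now let $\Sigma=\beta^2I_p$, $b>0$ and $n\ge p\beta^4\log^2p$. Put $M=\sum_ix_ic_{y_i}^\top$, the sum being over private examples. Under (8), row $j$ of the labeling release is
$$M^\top Ac_{\widetilde y_j}+M^\top\widetilde v_j+\text{noise},$$
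where $\widetilde y_j$ and $\widetilde v_j$ are the true label and shift of public example $j$. We bound the three terms uniformly in $j$.

- By (8) and the law of large numbers, the first term is $(n/d)(c_{\widetilde y_j}+o_P(1))$.
- We have $\|M\|^2=O_P(n^2+nT)$, and $\widetilde v_j$ is independent of $M$. The second term is thus $O_P\big(\beta\sqrt{(n^2+nT)\log p}\big)$. This is $o_P(n)$, since $\beta^2\log p\to0$ and $\beta^2T\log p=p\beta^4\log p=o(n)$.
- Since $B=O(p\beta^4\sqrt{\log p})$, the noise is $O_P(p\beta^4\log^{3/2}p)=o_P(n)$.

So, with probability $1-o(1)$, every $\widehat y_j$ equals $\widetilde y_j$. We may therefore analyze $W_0$ with the true labels, which also covers labeled public data.

**The combination.** By (8),
$$A^\top W_0/\sqrt T=\sqrt{\frac{m}{d\,p\beta^4}}\,\big(I_d+o_P(1)\big)\to\sqrt b\,I_d.$$
Let $G_0=\beta^{-1}\sqrt{d/m}\sum_j\widetilde v_jc_{\widetilde y_j}^\top$ be the part of $W_0$ due to the shifts. The remainder has norm $O(\sqrt m/\beta)=O(\sqrt T)$, so $\|\Sigma^{1/2}(W_0-G_0)\|=o(\sqrt T)$.

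Given the labels, the rows of $G_0$ are independent centered Gaussian vectors whose covariance tends to $I_d$, and $G_0$ is independent of $G$. Hence $G_0^\top\Sigma G_0/T\to I_d$ and $G^\top\Sigma G_0/T\to0$.

Combining these facts with (9) and (10), the matrix $V=a\bar hW+\sqrt b\,W_0$ satisfies
$$A^\top V/\sqrt T\to(a^2\bar h^2+b)\,I_d,\qquad V^\top\Sigma V/T\to(a^2\bar h^2+b)\,I_d.$$
By (7), its expected error tends to $e_K\big(\sqrt{a^2\bar h^2+b}\big)$. The sequence $A\in\mathfrak D$ was arbitrary, so the convergence is uniform. ∎
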